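# The Minimax Regret of a Fairness Policy in Reward-Opportunity Bandits

Claude

*Autonomous unpublished manuscript*

## Abstract

In the Reward-Opportunity bandit of Ron, Ben-Porat and Shalit, each of $K$ arms is owed a share of the $T$ rounds. The shares are an $L$-Lipschitz function $f$ of the unknown expected rewards, and each missing pull costs $\lambda$. The known regret bounds are $O(K(LT)^{2/3}\log^{1/3}T)$ for all $f$ and $\Omega(T^{2/3})$ for a specially constructed $f$. We determine the regret policy by policy. For every pair $(f,\lambda)$ that satisfies a mild regularity condition, we characterize the minimax regret up to polylogarithmic factors and give an algorithm that attains it. If $f$ is positive, the rate is $1$, $\sqrt T$ or $T^{2/3}$, and a simple criterion tells which. If $f$ may vanish, every exponent in $[1/2,2/3]$ occurs. We also determine the worst case over $f$ up to a universal constant, jointly in $K$, $T$, $L$ and $\lambda$.

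## 1 Introduction

Firms often leave it to a learning algorithm to decide who sees a job posting or receives an offer of credit. Ron, Ben-Porat and Shalit [1] proposed a model of a firm that takes social responsibility for these decisions. Subpopulations are the arms of a bandit, and each is entitled to a number of pulls that depends on the expected rewards. The firm honors an entitlement either by pulling the arm or by paying for the pulls it withholds.

Consider an advertiser with three audiences. It serves the first two and compensates the third. If the entitlement of the second audience depends on the click rate of the third, the advertiser must buy information about an audience it does not plan to serve. If each entitlement depends only on the audience's own click rate, the information may arrive at no cost. The guarantee of [1] is $\tilde O(T^{2/3})$ in both cases. A firm has one policy, however, and needs to know what learning costs under that policy. This paper answers that question.

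### 1.1 Our Contribution

Let $\mathcal R^*(f,\lambda,T)$ be the minimax regret of the policy $(f,\lambda)$. We have three results.

First, we define a deterministic max–min quantity $\Gamma(f,\lambda,T)$. For every regular policy that requires any learning, we prove
$$\Omega\big(\Gamma/\log^{K/2}T\big)\le \mathcal R^*\le O\big(\Gamma\log^{3K}T\big).$$
One algorithm attains the upper bound for all these policies. Regularity holds for the zero, uniform, linear and softmax functions of [1], and we show that it cannot be dropped.

Second, we evaluate the rate. Positive fairness functions fall into exactly three classes. The table lists some consequences; the functions are defined in Subsection 2.2.

| Fairness function | Parameters | $\mathcal R^*$ |
|---|---|---|
| softmax | $K\ge3$ and $0<\lambda<1$ | $\Theta(T^{2/3})$ |
| softmax | all other cases | $\tilde\Theta(\sqrt T)$ |
| linear | all $\lambda$ | $\tilde\Theta(\sqrt T)$ |
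| uniform | $\lambda<1$ | $\tilde\Theta(\sqrt T)$ |
| uniform | $\lambda\ge1$ | $O(1)$ |
| power $p\in[1,2]$ | $\lambda>0$ | $\tilde\Theta(T^{2/(2+p)})$ |

Third, we settle the worst case with no logarithmic gap. Suppose $T>K\ge3$, and either $\lambda\le1$ or $LT\ge128$. Then, with universal constants,
$$\sup_{f\ L\text{-Lipschitz}}\mathcal R^*(f,\lambda,T)=\Theta\Big(\sqrt{KT}+\min\big\{\lambda T,\ K(1+\lambda)^{1/3}(\lambda LT)^{2/3}\big\}\Big).$$

### 1.2 Related Work

The closest work is Ron et al. [1]. They prove a regret of $O(KL^{2/3}T^{2/3}\log^{1/3}T)$ for an explore-then-commit algorithm and $O(K^{5/3}L^{2/3}T^{2/3}\log^{1/3}T)$ for an adaptive one. Their $\Omega(T^{2/3})$ lower bound uses $\lambda=1$ and a fairness function that changes with $T$. They obtain $\tilde O(\sqrt T)$ when $f$ is constant and equal across arms, or is at most $T^{-1/2}$. We know of no later improvement for entitlements that depend on the expected rewards.

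Known entitlements were studied by Patil et al. [2] as constraints and by Fang, Li and Samorodnitsky [3] as penalties. The latter add the penalty rate to the index of an underserved arm and obtain a regret of $O(\sqrt{KT\log T})$. Our subroutine combines this idea with the MOSS index of Audibert and Bubeck [4]. Wang et al. [5] study reward-dependent exposure, but charge for unfairness in every round.

Our main algorithm weights losses by relative likelihood. For a single statistical decision, this is Cattaneo's minimax plausibility-weighted loss criterion [6]. What we add is a choice of moves and costs for which the criterion is nearly minimax in a sequential problem. Related quantities that trade loss against divergence are the decision-estimation coefficient of Foster et al. [7] and the best-arm identification exponents of Komiyama, Tsuchiya and Honda [8]. Our three classes resemble those of finite partial monitoring [9]. There the loss is a sum over rounds, whereas here it is a nonlinear function of the final counts.

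## 2 Model

We use the R-O MAB model of [1]. There are $K\ge2$ Bernoulli arms with unknown means $\mu\in[0,1]^K$ and gaps $\Delta_i=\max_j\mu_j-\mu_i$. The horizon is $T>K$. The *fairness function* $f:[0,1]^K\to[0,1]^K$ satisfies $\sum_if(\mu)_i\le1$ and $\|f(\mu)-f(\nu)\|_1\le L\|\mu-\nu\|_1$. As in [1], entitlements are rounded down, so the *quota* of arm $i$ is $q_i(\mu)=\lfloor Tf(\mu)_i\rfloor$.

Let $N_i$ be the number of pulls of arm $i$. The utility is the total reward minus $\lambda\sum_i(q_i-N_i)_+$, where $\lambda\ge0$ is the *transfer cost*. The regret $\mathcal R(ALG;\mu)$ is the expected utility lost relative to the best algorithm that knows $\mu$. Algorithms may be randomized and know everything except $\mu$. We study
$$\mathcal R^*(f,\lambda,T)=\inf_{ALG}\sup_\mu\mathcal R(ALG;\mu).$$

We write $B=(1+\lambda)T$ and $\Lambda=\log B>1$, and $\mathrm{kl}$ denotes the Bernoulli relative entropy. In statements about a fixed policy, asymptotic notation hides dependence on $K$, $f$ and $\lambda$. A tilde also hides a power of $\log T$ whose exponent may depend on $K$. Complete proofs are in Sections A and B.

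### 2.1 Optimal Algorithm

An optimal algorithm fills the quotas of the arms with $\Delta_i<\lambda$ and gives all other rounds to a best arm [1, Lemma 1]. An algorithm that pulls arm $i$ exactly $k$ times can depart from this in two ways. Define the *overshoot* and the *shortfall* by
$$o_i(\mu,k)=(\Delta_i-\lambda)_+k+\min\{\Delta_i,\lambda\}(k-q_i)_+,\qquad s_i(\mu,k)=(\lambda-\Delta_i)_+(q_i-k)_+ .$$
Let $g_i=o_i+s_i$. For an *allocation* $y\in\mathcal Y=\{y\in\mathbb R_{\ge0}^K:\sum_iy_i=T\}$, let $\ell_\mu(y)=\sum_ig_i(\mu,y_i)$.

**Lemma 1.** *Every algorithm satisfies $\mathcal R(ALG;\mu)=\mathbb E_\mu\,\ell_\mu(N)$.*

Later pulls can repair a shortfall, but they cannot undo an overshoot. Both our upper and lower bounds rest on this asymmetry.

### 2.2 About the Fairness Policy

The examples in [1] are the zero function, the uniform function $1/K$, the linear function $\mu_i/K$, and the softmax function $e^{c\mu_i}/\sum_je^{c\mu_j}$, for which we take $c\ne0$. We add the power functions $(\mu_i-1/2)_+^p/K$.

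Call a policy *regular* if there are no $\mu$ and $j$ with both $\sum_{i\ne j}f(\mu)_i=1$ and $\Delta_j\in\{0,\lambda\}$. In particular, a policy is regular if it never promises the whole horizon to a proper subset of the arms. This covers all the examples above. By compactness, regularity means that
$$\sigma=\min_{\mu,j}\max\Big\{1-\sum_{i\ne j}f(\mu)_i,\ \min\{\Delta_j,|\Delta_j-\lambda|\}\Big\}>0. \tag{1}$$

For a probability vector $\pi$, define the loss per round
$$\bar\ell_\mu(\pi)=\sum_i\big[\Delta_i\pi_i+\lambda(f(\mu)_i-\pi_i)_+-\min\{\Delta_i,\lambda\}f(\mu)_i\big].$$
Call a policy *trivial* if some $\pi$ has $\bar\ell_\mu(\pi)=0$ for all $\mu$. In that case a rounding of $T\pi$ has regret $O(1)$, and there is nothing to learn.

## 3 No-Regret Algorithms

We begin with known quotas. Let $\hat\mu_{i,k}$ be the mean of the first $k$ rewards of arm $i$. Set $U_i(0)=1$ and
$$U_i(k)=\hat\mu_{i,k}+b(k),\qquad b(k)=\sqrt{\frac4k\Big(\log\frac{T}{Kk}\Big)_+}.$$
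For a nonnegative integer vector $q$ with sum at most $T$, the procedure $\mathrm{MOSS}(q)$ pulls an arm maximizing $U_i(N_i)+\lambda\mathbf 1\{N_i<q_i\}$. Each call starts with fresh counters and samples, and is cut off when time ends.

**Lemma 2.** *If the quotas are $q$, then $T$ rounds of $\mathrm{MOSS}(q)$ have regret at most $17\sqrt{KT}$, for every $\lambda$.*

Put $\rho=\lambda LT/(1+\lambda)$ and $M=K(1+\lambda)\rho^{2/3}=K(1+\lambda)^{1/3}(\lambda LT)^{2/3}$.

> **Algorithm 1: Estimate-Then-MOSS**
> 1. If $M\ge\lambda T$, run $\mathrm{MOSS}(0)$.
> 2. Otherwise, pull each arm $n_0=\lfloor\rho^{2/3}\rfloor+1$ times, compute the empirical means $\hat\mu$, and run $\mathrm{MOSS}(q(\hat\mu))$.

**Theorem 1.** *If $\lambda\le1$ or $LT\ge128$, Algorithm 1 has regret at most $20\sqrt{KT}+2\min\{\lambda T,M\}$.*

*Proof sketch.* The exploration serves only to estimate the quotas, and only the expected error of that estimate matters. Lemma 2 handles the comparison of the gaps with $\lambda$. □

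### 3.1 An Algorithm That Adapts to the Policy

A *record* is a pair of integer vectors $(n,x)$ with $0\le x_i\le n_i\le T$. We read it as $x_i$ successes in $n_i$ pulls of arm $i$. We do not require $\sum_in_i\le T$. Let $\bar x_i=x_i/n_i$, with $\bar x_i=0$ if $n_i=0$. The relative likelihood of $\mu$ is
$$W(\mu)=\exp\Big(-\sum_{i:n_i>0}n_i\,\mathrm{kl}(\bar x_i,\mu_i)\Big).$$
A record offers two kinds of *moves*:

- *Pull arm $i$.* This is available if $n_i<T$, and its cost at $\mu$ is $o_i(\mu,n_i+1)$.
- *Commit to $y\in\mathcal Y$.* Its cost at $\mu$ is $\ell_\mu(y)$.

The *risk* of a move is the supremum over $\mu$ of $W(\mu)$ times its cost. The *value* of a record is the least risk of a move. Our complexity measure is the largest value:
$$\Gamma(f,\lambda,T)=\max_{(n,x)}\ \min\Big\{\min_{i:n_i<T}\sup_\mu W(\mu)\,o_i(\mu,n_i+1),\ \ \min_{y\in\mathcal Y}\sup_\mu W(\mu)\,\ell_\mu(y)\Big\}.$$
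Thus $\Gamma$ is large when some data make it risky both to commit and to sample any arm once more.

Set $\theta=\sigma/(K+1)$ and $\bar n=\lfloor\theta T\rfloor$, and let $T$ be large enough that $\lceil\sqrt T\rceil\le\bar n$.

> **Algorithm 2: Least-Risk Exploration**
> 1. Pull each arm $\lceil\sqrt T\rceil$ times. Let $\hat f$ be $f$ evaluated at the empirical means.
> 2. Repeat the following until a commitment $y$ is chosen.
>    - Let $S_i$ be the number of successes of arm $i$ so far. Set $(n_i,x_i)=(N_i,S_i)$ if $N_i<\bar n$, and $(n_i,x_i)=(T,\lfloor TS_i/\bar n\rfloor)$ if $N_i=\bar n$.
>    - Make a move of least risk for the record $(n,x)$.
> 3. While time remains, pull each arm $i$ until $N_i\ge t_i:=\lfloor\min\{y_i,T(\hat f_i+\theta)\}\rfloor$.
> 4. Run $\mathrm{MOSS}(0)$ in the remaining rounds.

An arm with $\bar n$ pulls is treated as fully sampled, so Phase 2 ends within $K\bar n<T$ rounds. This cap and the truncation in Phase 3 keep exploration from using up rounds that are owed to other arms.

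**Theorem 2.** *For every regular policy and every $\mu$, Algorithm 2 has regret at most*
$$(K+1)(1+\lambda/\sigma)(12\Lambda^3)^K(1+\Gamma)+O(\sqrt T),$$
*where the last term is uniform in $\mu$.*

*Proof sketch.* Every chosen move has risk at most $\Gamma$. Up to a small error, its true cost is therefore at most $\Gamma$ times a maximal likelihood ratio, whose truncated mean is polylogarithmic. Only $K+1$ moves are charged: the commitment, and the last Phase 2 pull of each arm. Regularity lets us reconcile the commitment with the pulls already made. □

## 4 Lower Bound

The same quantity bounds the regret from below, with no regularity assumption.

**Theorem 3.** *For every policy and horizon with $\Gamma>1$,*
$$\mathcal R^*(f,\lambda,T)\ge\frac{\Gamma}{2K(33\sqrt\Lambda)^K}.$$

*Proof sketch.* Take a record of value $\Gamma$. Any algorithm either exceeds some $n_i$ or finishes without doing so. In effect, it chooses a move from a sample of fixed size. By Helly's theorem, $2K$ instances suffice to penalize every move. After division by their weights $W$, the laws of the sample under these instances dominate a common measure of mass $(33\sqrt\Lambda)^{-K}$. □

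The next lemma absorbs the additive term in Theorem 2.

**Lemma 3.** *Every nontrivial policy has $\Gamma=\Omega(\sqrt T)$.*

Together, these statements give our main result.

**Corollary 1.** *For every regular nontrivial policy, $\mathcal R^*=\tilde\Theta(\Gamma)$. The worst-case regret of Algorithm 2 is $O(\mathcal R^*\log^{7K/2}T)$.*

Theorem 1 is tight as well.

**Theorem 4.** *Let $K\ge3$, and suppose that $\lambda\le1$ or $LT\ge128$. Some $L$-Lipschitz fairness function satisfies $\mathcal R^*\ge c\,(\sqrt{KT}+\min\{\lambda T,M\})$, where $c>0$ is universal.*

*Proof sketch.* Pair $\Theta(K)$ poor arms with good arms, and let the mean of each poor arm set the quota of its partner. The quotas of the good arms fill the horizon, so a sample of a poor arm costs order $1+\lambda$. The losses of the pairs add up. □

## 5 Rates of Specific Policies

A policy has a *hidden dependence* if there are arms $i,j$ and vectors $\mu,\nu$, differing only in coordinate $j$, such that
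$$0<\Delta_i<\lambda<\Delta_j\ \text{ at both vectors},\qquad f(\mu)_i\ne f(\nu)_i .$$
This is the situation of the advertiser in the introduction.

**Theorem 5.** *Suppose $f(\mu)_i>0$ for all $\mu$ and $i$. If the policy is trivial, $\mathcal R^*=O(1)$. If it has a hidden dependence, $\mathcal R^*=\Theta(T^{2/3})$. In every other case, $\mathcal R^*=\tilde\Theta(\sqrt T)$.*

Entitlements that can vanish produce a continuum of rates.

**Proposition 1.** *The linear function has $\mathcal R^*=\tilde\Theta(\sqrt T)$ for every $\lambda$. For $\lambda>0$ and $p\in[1,2]$, the power function has $\mathcal R^*=\tilde\Theta(T^{2/(2+p)})$.*

Finally, Corollary 1 needs its regularity hypothesis.

**Proposition 2.** *Some irregular policy has $\Gamma=\tilde O(T^{3/5})$ and $\mathcal R^*=\Omega(T^{2/3})$.*

## 6 Discussion

The rate $T^{2/3}$ belongs to particular policies, and $\Gamma$ identifies the rate of each regular one. Three questions remain. The logarithmic gap in Corollary 1 grows with $K$, so that result concerns a fixed number of arms; Theorems 1 and 4 have no such restriction. Algorithm 2 requires global optimization over $\mu$, and we do not claim that it is computationally efficient. For irregular policies Theorems 1 and 3 still apply, but we have no matching characterization.

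## Broader Impact

These results can inform the choice of a policy. For example, under softmax entitlements with at least three arms, raising the transfer cost from $1/2$ to $1$ lowers the regret from order $T^{2/3}$ to nearly $\sqrt T$. Low regret only means that a policy is easy to implement. It does not show that the policy treats people fairly.

## A Omitted Proofs

We view the rewards as drawn in advance, with one i.i.d. sequence per arm and separate sequences for calls to MOSS. We use three known results.

- By [10, Lemma 9.3], for every $u>0$,
$$\mathbb P\big(\exists k\ge1:\ U_i(k)\le\mu_i-u\big)\le\frac{15K}{Tu^2}. \tag{2}$$
- By [11, Theorem 1], for every $u>0$,
$$\mathbb P\Big(\max_{1\le k\le T}k\,\mathrm{kl}(\hat\mu_{i,k},\mu_i)\ge u\Big)\le2e\lceil u\log T\rceil e^{-u}. \tag{3}$$
- Ordinary Bernoulli bandits with $T\ge K\ge2$ have minimax regret at least a universal constant times $\sqrt{KT}$ [12, Section 3.3].

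We also use the standard inequalities
$$\max\big\{2(u-v)^2,(\sqrt u-\sqrt v)^2\big\}\le\mathrm{kl}(u,v)\le\frac{(u-v)^2}{v(1-v)}. \tag{4}$$

### A.1 Optimal Algorithm

*Proof of Lemma 1.* Checking the cases $\Delta_i\le\lambda$ and $\Delta_i>\lambda$ gives
$$g_i(\mu,k)=\Delta_ik+\lambda(q_i-k)_+-\min\{\Delta_i,\lambda\}q_i .$$
So the expected utility equals $-\mathbb E\,\ell_\mu(N)$ plus a term that does not depend on the algorithm. The function $\ell_\mu$ is nonnegative and vanishes at the allocation described in Subsection 2.1. □

The formulas for $g_i$, $o_i$ and $s_i$ also give the following facts.

**(F1)** As a function of $k$, $g_i$ is convex with slopes in $[-\lambda,\Delta_i]$. The function $o_i$ is nondecreasing and at most $\Delta_ik$, and $s_i$ is nonincreasing. Every move costs at most $B$.

**(F2)** Both $g_i$ and $o_i$ are $\lambda$-Lipschitz in $q_i$ and $\max\{k,q_i\}$-Lipschitz in $\Delta_i$.

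**(F3)** For $y\in\mathcal Y$ and $k\le T$, replacing $\mu$ by $\nu$ changes each of $\ell_\mu(y)$ and $o_i(\mu,k)$ by at most $(2+\lambda L)T\|\mu-\nu\|_1+\lambda K$.

Fact (F3) follows from (F2), because each gap changes by at most $\|\mu-\nu\|_1$ and $\|q(\mu)-q(\nu)\|_1\le LT\|\mu-\nu\|_1+K$.

### A.2 Regret of Estimate-Then-MOSS

*Proof of Lemma 2.* Call the $(k+1)$-st pull of arm $i$ the *slot* $(i,k)$. Its value $v_i(k)=\mu_i+\lambda\mathbf 1\{k<q_i\}$ is nonincreasing in $k$. Let $N^*$ be an optimal integer allocation. Then $\ell_\mu(N)$ is the total value of the slots used only by $N^*$, minus that of the slots used only by $N$. These two sets have equal size, and we match them arbitrarily.

Let $D_i=\max_{0\le k\le T}(\mu_i-U_i(k))_+$. Suppose the missed slot $(i,k)$ is matched to the played slot $(j,k')$. When $(j,k')$ was played, arm $i$ had at most $k$ pulls, so its index was at least $v_i(k)-D_i$. Hence
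$$v_i(k)-v_j(k')\le D_i+U_j(k')-\mu_j.$$
Summing over the matching gives
$$\ell_\mu(N)\le\sum_iN_i^*D_i+\sum_j\sum_{k<N_j}(U_j(k)-\mu_j)_+ .$$

Put $\delta=\sqrt{K/T}$. Integrating (2) gives $\mathbb ED_i\le2\sqrt{15}\,\delta\le8\delta$. The double sum is at most
$$T\delta+K+\sum_j\sum_{k\ge1}\big[b(k)+(\hat\mu_{j,k}-\mu_j-\delta)_+\big].$$
Since $b$ is nonincreasing, $\sum_kb(k)\le\int_0^{T/K}b=2\sqrt{2\pi}/\delta\le6/\delta$. By Hoeffding's inequality,
$$\sum_{k\ge1}\mathbb E(\hat\mu_{j,k}-\mu_j-\delta)_+\le\int_\delta^\infty\sum_{k\ge1}e^{-2ku^2}\,du\le\frac1{2\delta}.$$
The regret is therefore at most $9T\delta+K+6.5K/\delta\le17\sqrt{KT}$. □

*Proof of Theorem 1.* By (F2), evaluating an allocation with quotas $\hat q$ in place of $q$ changes its loss by at most $\lambda\|\hat q-q\|_1$. If $M\ge\lambda T$, take $\hat q=0$. Lemma 2 then bounds the regret by $17\sqrt{KT}+\lambda T$.

Otherwise $\hat q=q(\hat\mu)$, and
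$$\lambda\,\mathbb E\|\hat q-q\|_1\le\lambda K+\frac{\lambda LTK}{2\sqrt{n_0}}\le\lambda K+\frac M2 .$$
The final allocation is obtained from a full $T$-round run of $\mathrm{MOSS}(\hat q)$ by replacing at most $Kn_0$ pulls. This remains true if time ends during exploration. By (F1), each replacement costs at most $1+\lambda$. So the regret is at most
$$17\sqrt{KT}+\tfrac32M+(1+2\lambda)K.$$
If $\lambda\le1$, the last term is at most $3\sqrt{KT}$. If $\lambda>1$ and $LT\ge128$, then $\rho\ge64$ and the last term is at most $M/8$. □

### A.3 Regret of Least-Risk Exploration

*Proof of Theorem 2.* Fix $\mu$ and define
$$Z_i=\max_{1\le k\le T}e^{k\,\mathrm{kl}(\hat\mu_{i,k},\mu_i)},\qquad Z=\prod_iZ_i,$$
$$\xi=(2+\lambda L)T\sum_i\big(|\hat\mu_{i,\bar n}-\mu_i|+1/T\big)+\lambda K.$$
Since $\bar n=\Omega(T)$, we have $\mathbb E\xi=O(\sqrt T)$. By (3),
$$\mathbb E\min\{Z_i,B\}=1+\int_0^\Lambda e^u\,\mathbb P(\log Z_i>u)\,du\le1+2e\Lambda(\Lambda^2+1)\le12\Lambda^3 .$$
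The $Z_i$ are independent and at least $1$, so
$$\mathbb E\min\{\Gamma Z,B\}\le(1+\Gamma)\prod_i\mathbb E\min\{Z_i,B\}\le(1+\Gamma)(12\Lambda^3)^K. \tag{5}$$

**Phases 1 and 2.** Consider any step of Phase 2. Let $\nu_i=\bar x_i$ for the arms with $N_i=\bar n$, and $\nu_i=\mu_i$ for the others. Then $W(\nu)\ge1/Z$. The chosen move has risk at most $\Gamma$, so its cost at $\nu$ is at most $\min\{\Gamma Z,B\}$. By (F3), its cost at $\mu$ is larger by at most $\xi$.

Let $a$ be the vector of counts at the end of Phase 2. Apply the bound above to the commitment and to the last Phase 2 pull of each arm. An arm with no such pull has overshoot at most $\lceil\sqrt T\rceil$. Therefore
$$G:=\ell_\mu(y)+\sum_io_i(\mu,a_i)\le(K+1)\big(\min\{\Gamma Z,B\}+\xi\big)+K\lceil\sqrt T\rceil. \tag{6}$$

**Phase 3.** Let $\mathcal E$ be the event $\|\hat f-f(\mu)\|_1\le\theta$. Markov's inequality, applied to the squared error, gives $\mathbb P(\mathcal E^c)\le L^2K^2/(4\theta^2\sqrt T)$. So $\mathcal E^c$ contributes $O(\sqrt T)$ to the regret. Assume from now on that $\mathcal E$ holds.

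Phase 3 aims at the counts $z_i=\max\{a_i,t_i\}$. Since $t_i\le y_i$, we have $o_i(\mu,z_i)\le o_i(\mu,a_i)+o_i(\mu,y_i)$. Since $T(\hat f_i+\theta)\ge q_i$, the truncation creates no shortfall. Allowing for rounding, $s_i(\mu,z_i)\le s_i(\mu,y_i)+\lambda$. Hence
$$\sum_ig_i(\mu,z_i)\le G+\lambda K.$$

Time may end before these counts are reached. The number of missing pulls is $H=(\sum_iz_i-T)_+$. We claim that $H\le G/\sigma$. Let $J=\{j:a_j>y_j\}$.

- Suppose some $j\in J$ has $\sum_{i\ne j}f(\mu)_i\le1-\sigma$. We have $z_j=a_j\le\theta T$, and $z_i\le T(\hat f_i+\theta)$ for all $i$. Hence $\sum_iz_i\le T(1-\sigma+(K+1)\theta)=T$, and $H=0$.
- Otherwise, (1) gives $\Delta_j\ge\sigma$ and $|\Delta_j-\lambda|\ge\sigma$ for every $j\in J$. If $\Delta_j>\lambda$, then $\sigma a_j\le o_j(\mu,a_j)$. If $\Delta_j<\lambda$, then
$$\sigma(a_j-y_j)\le\sigma(a_j-q_j)_++\sigma(q_j-y_j)_+\le o_j(\mu,a_j)+s_j(\mu,y_j).$$
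Hence $H\le\sum_{j\in J}(a_j-y_j)\le G/\sigma$.

By (F1), each missing pull costs at most $\lambda$. At the end of Phase 3, the sum of the $g_i$ is therefore at most $(1+\lambda/\sigma)G+\lambda K$.

**Phase 4.** A further pull of arm $i$ adds at most $\Delta_i$. By Lemma 2 with $q=0$, these additions total at most $17\sqrt{KT}$ in expectation. Combining this with (5) and (6) proves the theorem. □

### A.4 Lower Bound for Every Policy

The next lemma turns a likelihood ratio at one data point into a bound on probabilities. It does not lose a power of the sample size.

**Lemma 4.** *Let $0\le x\le n$ be integers with $n\ge1$, and let $\bar x=x/n$. There is a measure $Q$ on $\{0,1\}^n$, of mass at least $1/(33\sqrt\Lambda)$, such that*
$$\mathrm{Ber}(u)^{\otimes n}\ge e^{-n\,\mathrm{kl}(\bar x,u)}\,Q\qquad\text{whenever }n\,\mathrm{kl}(\bar x,u)\le\Lambda.$$

*Proof.* Let $v=n\bar x(1-\bar x)$ and $r=\sqrt{v/(3\Lambda)}$, and let $S$ be the number of ones in a sequence. Define $Q$ as $e^{-1}\mathrm{Ber}(\bar x)^{\otimes n}$ restricted to $\{|S-x|\le r\}$.

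If $r<1$, this set is $\{S=x\}$. On it, the likelihood ratio of $u$ to $\bar x$ is exactly $e^{-n\,\mathrm{kl}(\bar x,u)}$, which proves the inequality.

If $r\ge1$, then $\bar x$ and $u$ lie in $(0,1)$. Put $\vartheta=\operatorname{logit}\bar x$ and $t=\operatorname{logit}u-\vartheta$. The likelihood ratio is $e^{-n\,\mathrm{kl}(\bar x,u)}e^{(S-x)t}$. The function $A(z)=\log(1+e^z)$ satisfies $|A'''|\le A''$, so $nA''(\vartheta+z)\ge ve^{-|z|}$. Consequently,
$$\Lambda\ge n\,\mathrm{kl}(\bar x,u)=n\big[A(\vartheta+t)-A(\vartheta)-tA'(\vartheta)\big]\ge v\big(|t|-1+e^{-|t|}\big)\ge\frac v3\min\{t^2,|t|\}.$$
Thus $\min\{t^2,|t|\}\le r^{-2}\le1$, which forces $|t|\le1/r$. So $e^{(S-x)t}\ge e^{-1}$ on the support of $Q$, as required.

It remains to bound the mass. Under $\mathrm{Ber}(\bar x)^{\otimes n}$, let $p_k=\mathbb P(|S-x|=k)$. The law of $S$ is unimodal with mode $x$, so the sequence $2p_0,p_1,p_2,\dots$ is nonincreasing. By Chebyshev's inequality, its first $\lfloor2\sqrt v\rfloor+1$ terms sum to at least $3/4$. Hence
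$$2\,\mathbb P(|S-x|\le r)\ge\frac34\cdot\frac{\lfloor r\rfloor+1}{\lfloor2\sqrt v\rfloor+1}\ge\frac{3}{4(\sqrt{12\Lambda}+1)}.$$
The claim follows because $\Lambda\ge1$ and $8e(\sqrt{12}+1)/3<33$. □

*Proof of Theorem 3.* Fix a record $(n,x)$ of value $\Gamma$ and a number $\gamma\in(1,\Gamma)$. We build a list of instances.

For each $i$ with $n_i<T$, include an instance $\mu^i$ with $W(\mu^i)\,o_i(\mu^i,n_i+1)>\gamma$.

Next consider the sets $\{y\in\mathcal Y:W(\mu)\ell_\mu(y)\le\gamma\}$, one for each $\mu$. They are compact and convex, lie in an affine space of dimension $K-1$, and have no common point. By Helly's theorem, at most $K$ of them already have no common point. Include the corresponding instances, omitting any whose set is all of $\mathcal Y$.

The list has at most $2K$ members. Each has $W\ge1/B$, because costs are at most $B$.

Let $X$ consist of the first $n_i$ rewards of each arm $i$. Take the product of the measures in Lemma 4 over the arms with $n_i>0$. This gives a measure $Q$ of mass at least $(33\sqrt\Lambda)^{-K}$ such that the law of $X$ under each listed $\mu$ dominates $W(\mu)Q$.

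Fix an algorithm, and let $\zeta$ be its internal randomness. Run it on $(X,\zeta)$ until it finishes or requests a reward outside $X$. There are two cases.

- It requests reward number $n_i+1$ of arm $i$. Then $n_i<T$. Whatever happens afterwards, (F1) gives $\ell_{\mu^i}(N)\ge o_i(\mu^i,n_i+1)>\gamma/W(\mu^i)$.
- It finishes. Then $N$ is determined by $(X,\zeta)$, and one of the Helly instances has $\ell_\mu(N)>\gamma/W(\mu)$.

So the values of $(X,\zeta)$ can be partitioned into sets $A_\mu$, indexed by the list, with $\ell_\mu(N)>\gamma/W(\mu)$ on $A_\mu$. By Lemma 1,
$$\mathcal R(ALG;\mu)\ge\frac{\gamma}{W(\mu)}\,\mathbb P_\mu(A_\mu)\ge\gamma\,(Q\otimes\mathbb P_\zeta)(A_\mu).$$
Summing over the list gives $2K\sup_\mu\mathcal R(ALG;\mu)\ge\gamma(33\sqrt\Lambda)^{-K}$. Now let $\gamma$ increase to $\Gamma$. □

*Proof of Lemma 3.* Let
$$\kappa(\mu)=\min_{i\ne j}\min\{|\mu_i-\mu_j|,\ |\mu_i-\mu_j-\lambda|\}.$$
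Call $\mu\in(0,1)^K$ *generic* if $\kappa(\mu)>0$. For such $\mu$, let $\pi(\mu)$ give $f(\mu)_i\mathbf 1\{\Delta_i<\lambda\}$ to each suboptimal arm and the rest to the best arm. Then $\bar\ell_\mu(\pi(\mu))=0$. Each suboptimal arm contributes at least $\kappa(\mu)|\pi_i-\pi(\mu)_i|$ to $\bar\ell_\mu(\pi)$. So for every probability vector $\pi$,
$$\bar\ell_\mu(\pi)\ge\tfrac12\kappa(\mu)\,\|\pi-\pi(\mu)\|_1. \tag{7}$$

Generic points are dense, and $\bar\ell_\mu(\pi)$ is continuous in $\mu$. Since the policy is nontrivial, two generic points have different values of $\pi(\cdot)$. On the segment between them, each affine function in the definition of $\kappa$ vanishes at most once, and then with nonzero slope. There are two cases.

- The map $\pi(\cdot)$ is nonconstant on some closed subsegment of generic points. Choose one whose endpoint values differ, and cut it into $\lceil\sqrt T\rceil$ equal pieces. The endpoints $\mu,\nu$ of some piece have $\|\pi(\mu)-\pi(\nu)\|_1=\Omega(T^{-1/2})$, and $\kappa=\Omega(1)$ at both.
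- Otherwise $\pi(\cdot)$ is piecewise constant and jumps at some point. Take $\mu,\nu$ on opposite sides of that point, at distance $T^{-1/2}$ from it. Then $\|\pi(\mu)-\pi(\nu)\|_1=\Omega(1)$, and $\kappa=\Omega(T^{-1/2})$ at both.

By (F2), $|\ell_\mu(T\pi)-T\bar\ell_\mu(\pi)|\le\lambda K$. In both cases, (7) therefore gives $\ell_\mu(y)+\ell_\nu(y)=\Omega(\sqrt T)$ uniformly in $y\in\mathcal Y$.

Take the record with $n_i=T$ and $x_i=\lfloor T\mu_i\rfloor$. Its only moves are commitments. The points $\mu,\nu$ are $O(T^{-1/2})$ apart and lie in a fixed compact subset of $(0,1)^K$. By (4), both have $W=\Omega(1)$. So the value of the record is $\Omega(\sqrt T)$. □

### A.5 Lower Bound for the Lipschitz Class

We use the following form of Le Cam's two-point method.

**Lemma 5.** *Let $\mu,\nu$ differ only in coordinate $j$, and let $m\ge0$ satisfy $m\,\mathrm{kl}(\mu_j,\nu_j)\le1/2$. Let $u,u'$ be nonnegative functions on $\mathcal Y$. Suppose that $\max\{u,u'\}\ge r$ everywhere, and that $u(y)\ge r$ whenever $y_j>m$. Then every algorithm satisfies $\mathbb E_\mu u(N)+\mathbb E_\nu u'(N)\ge r/2$.*

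*Proof.* The event $A=\{u(N)<r\}$ implies $N_j\le m$. It is therefore determined by the first $\lfloor m\rfloor$ rewards of arm $j$, the rewards of the other arms, and the internal randomness. Pinsker's inequality gives $\mathbb P_\nu(A)\ge\mathbb P_\mu(A)-1/2$. The sum of the two expectations is at least $r(1-\mathbb P_\mu(A))+r\,\mathbb P_\nu(A)\ge r/2$. □

*Proof of Theorem 4.* The function $f=0$ gives a lower bound of order $\sqrt{KT}$. If $\rho<64$, the hypothesis forces $\lambda\le1$. Then $M\le32K\le32\sqrt{KT}$, and we are done. So assume $\rho\ge64$. It suffices to find $f$ with regret of order $\min\{\lambda T,M\}$, and we do this by Assouad's method.

Set
$$d=\Big\lfloor\frac{K-1}2\Big\rfloor\ge\frac K4,\qquad\epsilon=\rho^{-1/3}\le\frac14,\qquad h=\Big\lfloor\min\Big\{\frac{LT\epsilon}2,\frac Td\Big\}\Big\rfloor .$$
The minimum is at least $1$, so $h$ is at least half of it. For $j\le d$, define
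$$f(\mu)_{d+j}=\frac hT\min\Big\{1,\frac{(\mu_j-1/4)_+}{\epsilon}\Big\}.$$
Let $f(\mu)_K=1-\sum_{j\le d}f(\mu)_{d+j}$, and let all other entries be zero. This is a fairness function because $dh\le T$. Its Lipschitz constant is at most $2h/(T\epsilon)\le L$.

For $\beta\in\{0,1\}^d$, give arm $j\le d$ the mean $1/4+\beta_j\epsilon$, and give every other arm the mean $1$. The quotas sum to $T$, and only best arms have positive quotas. The first $d$ arms have gaps at least $1/2$. Hence
$$\ell_\mu(y)=\sum_{j\le d}\Delta_jy_j+\frac\lambda2\|y-q\|_1\ge\sum_{j\le d}u_{j,\beta_j}(y),$$
where
$$u_{j,\beta_j}(y)=\frac{1+\lambda}2\,y_j+\frac\lambda2\,|y_{d+j}-h\beta_j|.$$

By (4), $\mathrm{kl}(1/4,1/4+\epsilon)\le16\epsilon^2/3$. For two instances that differ only in $\beta_j$, apply Lemma 5 to $u_{j,0}$ and $u_{j,1}$, with
$$m=\frac{3}{32\epsilon^2},\qquad r=\min\Big\{\frac{(1+\lambda)m}2,\frac{\lambda h}4\Big\}.$$
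Averaging over $\beta$ and summing over $j$ shows that the average regret is at least $dr/4$. Since $\lambda LT\epsilon=(1+\lambda)/\epsilon^2=M/K$, we have $r\ge\min\{3M/(64K),\ \lambda T/(8d)\}$. So $dr/4$ is at least a universal constant times $\min\{\lambda T,M\}$. □

## B Special Cases

### B.1 Bounding the Value of a Record

Fix a record and let $P=\{\mu:W(\mu)\ge1/B\}$. This set contains $\bar x$. Points outside $P$ contribute at most $1$ to any risk. Call arm $i$ *relevant* if $\Delta_i\le\lambda$ somewhere in $P$, and put
$$\omega_i=T\sup_{\mu,\nu\in P}|f(\mu)_i-f(\nu)_i|.$$

**Lemma 6.** *Suppose the record has value greater than $R$, where $R\ge6\sqrt{T\Lambda}$.*

*(a) For each $i$ with $n_i<T$, some $\mu^i\in P$ satisfies $\Delta_i(\mu^i)(n_i+1)>R$. If $i$ is relevant, the same point satisfies $n_i+1>Tf(\mu^i)_i$.*

*(b) The value is at most $(K+1)R+\lambda K+(1+\lambda)\sum_{i\text{ relevant}}\omega_i$.*

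*Proof.* Every pull move has risk greater than $R$. So for each $i$ with $n_i<T$, some $\mu^i\in P$ has $o_i(\mu^i,n_i+1)>R$. With (F1), this gives the first claim in (a). It also shows that every $n_i\ge1$.

Let $w_i=\sqrt{\Lambda/(2n_i)}$. By (4), $|\mu_i-\bar x_i|\le w_i$ on $P$. Moreover,
$$4w_i(n_i+1)\le\sqrt{32\Lambda n_i}\le R. \tag{8}$$
Let $j$ maximize $\bar x_j+w_j$. On $P$, the largest mean lies within $w_j$ of $\bar x_j$, so $\Delta_j\le2w_j$. By (8) and the first claim, this forces $n_j=T$. Thus $w_j\le w_i$ for every $i$, and $\Delta_i$ varies by at most $4w_i$ over $P$.

If $i$ is relevant and $n_i<T$, then (8) gives $(\Delta_i(\mu^i)-\lambda)_+(n_i+1)\le R$. The second term of $o_i(\mu^i,n_i+1)$ must therefore be positive, so $n_i+1>q_i(\mu^i)$. Since $n_i$ is an integer, this proves (a).

For (b), let $y_i^0=q_i(\bar x)\mathbf 1\{\Delta_i(\bar x)\le\lambda\}$, so that $g_i(\bar x,y_i^0)=0$. If $i$ is not relevant, then $g_i(\mu,y_i^0)=0$ throughout $P$. If $i$ is relevant, then $q_i\le n_i+1+\omega_i$ on $P$, by (a) or because $n_i=T$. For $\mu\in P$, (F2) and (8) give
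$$g_i(\mu,y_i^0)\le\min\{1,4w_i\}(n_i+1+\omega_i)+\lambda(\omega_i+1)\le R+\lambda+(1+\lambda)\omega_i .$$
Complete $y^0$ to an allocation by giving the remaining rounds to arm $j$. This adds at most $2w_jT\le R$ on $P$. Committing to that allocation proves (b). □

### B.2 Positive Fairness Functions

*Proof of Theorem 5.* The trivial case was noted in Subsection 2.2.

Suppose there is a hidden dependence. By continuity, we may assume that $\mu_j,\nu_j\in(0,1)$. Along the segment from $\mu$ to $\nu$, the gap $\Delta_i$ is constant and $\Delta_j-\lambda$ is bounded away from zero. Cut the segment into $\lceil T^{1/3}\rceil$ equal pieces. At the ends of some piece, the values of $q_i$ differ by $\Omega(T^{2/3})$, while the divergence in coordinate $j$ is $O(T^{-2/3})$. At each end the loss is at least
$$(\Delta_j-\lambda)y_j+\min\{\Delta_i,\lambda-\Delta_i\}\,|y_i-q_i|.$$
Lemma 5, with $m$ and $r$ of order $T^{2/3}$, gives $\mathcal R^*=\Omega(T^{2/3})$. Theorem 1 gives the matching upper bound.

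Now suppose that the policy is nontrivial and has no hidden dependence. It is regular because $f$ is positive. By Corollary 1 and Lemma 3, it suffices to show that $\Gamma=O(\sqrt{T\Lambda})$.

Consider a record of value greater than $6\sqrt{T\Lambda}$. By compactness, $f$ is bounded away from zero. So Lemma 6(a) gives $n_i=\Omega(T)$ for every relevant arm. Let $y$ give $q_i(\bar x)$ to each arm with $\Delta_i(\bar x)<\lambda$, and the remaining rounds to an arm that is best at $\bar x$.

Given $\mu\in P$, let $\mu'$ agree with $\bar x$ on the relevant arms and with $\mu$ on the others. By (4), $\|\mu-\mu'\|_1=O(\sqrt{\Lambda/T})$. We claim that $\ell_{\mu'}(y)=0$.

Move from $\bar x$ to $\mu'$ one coordinate at a time. Each intermediate point has relative likelihood at least $W(\mu)$, so it lies in $P$. The arms being changed therefore keep gaps above $\lambda$, and the gaps of the relevant arms do not change. If $\lambda=0$, this proves the claim.

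If $\lambda>0$, the absence of a hidden dependence shows that the quotas of the arms with $0<\Delta_i<\lambda$ do not change. When there are several best arms, the same holds for each of them: lower its mean slightly and pass to the limit. When the best arm is unique, it receives every round not used for the other quotas, and this covers its own quota. The claim follows.

By (F3), $\ell_\mu(y)=O(\sqrt{T\Lambda})$ throughout $P$, which bounds the value of the record. □

We can now verify the softmax and uniform rows of the table.

- For $\lambda<1$, every policy is nontrivial. At the $i$-th unit vector, the only optimal allocation gives all rounds to arm $i$.
- For $\lambda\ge1$, the uniform policy is trivial. The softmax policy is not, by (7), because $\pi(\mu)=f(\mu)$ is nonconstant on generic points.
- The uniform function has no hidden dependence.
- Each softmax entry is strictly monotone in every other mean. So softmax has a hidden dependence exactly when $0<\Delta_i<\lambda<\Delta_j$ is possible, that is, when $K\ge3$ and $0<\lambda<1$.

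### B.3 Fairness Functions That Vanish

*Proof of Proposition 1.* Both families have the form $f(\mu)_i=\psi(\mu_i)^p/K$. For the linear function, $\psi(u)=\sqrt u$ and $p=2$. For the power functions, $\psi(u)=(u-1/2)_+$. In both cases $|\psi(u)-\psi(v)|\le2|\sqrt u-\sqrt v|$. These policies are regular, and the unit vectors show that they are nontrivial.

Let $R=\max\{6\sqrt{T\Lambda},\,T^{2/(2+p)}\}$, and consider a record of value greater than $R$. For large $T$, Lemma 6(a) gives $n_i\ge R/2$ for every arm. For a relevant arm, it also gives
$$\inf_{\mu\in P}\psi(\mu_i)\le\alpha_i:=(2Kn_i/T)^{1/p}.$$
Both statements are immediate when $n_i=T$. By (4), $\psi(\mu_i)$ varies over $P$ by at most $\delta_i=4\sqrt{\Lambda/n_i}$. Hence, for a relevant arm,
$$\omega_i\le Tp\,\delta_i\big(\alpha_i^{p-1}+\delta_i^{p-1}\big)=\tilde O\big(T^{1/p}n_i^{1/2-1/p}+Tn_i^{-p/2}\big).$$
Both terms are nonincreasing in $n_i$, and both equal $T^{2/(2+p)}$ at $n_i=T^{2/(2+p)}$. Lemma 6(b) gives $\Gamma=\tilde O(T^{2/(2+p)})$, and Theorem 2 gives the upper bounds.

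For the linear function, the lower bound follows from Lemma 3 and Theorem 3. For a power function, put $d=\min\{\lambda,1\}/2$ and $\epsilon=T^{-1/(2+p)}$. Let $\mu=(1/2+d,\,1/2,\,0,\dots,0)$, and obtain $\nu$ by adding $\epsilon$ to the second coordinate. Then
$$\ell_\mu(y)\ge d\,y_2,\qquad\ell_\nu(y)\ge d\,(q_2(\nu)-y_2)_+,\qquad q_2(\nu)=\Theta(\epsilon^{-2}).$$
Lemma 5, with $m$ and $r$ of order $\epsilon^{-2}$, gives $\mathcal R^*=\Omega(T^{2/(2+p)})$. □

*Proof of Proposition 2.* Take $K=2$, $\lambda=2$, $f(\mu)_2=\Delta_2/2$ and $f(\mu)_1=1-f(\mu)_2$. This policy is irregular, since it promises every round to arm 1 when $\Delta_2=0$.

Both arms are relevant for every record. Let $T$ be large, and consider a record of value greater than $R=T^{3/5}$. Since $f(\mu)_1\ge1/2$, Lemma 6(a) gives $n_1=\Omega(T)$. If $n_2<T$, multiplying its two inequalities for arm 2 gives $(n_2+1)^2>TR/2$. So $n_2=\Omega(T^{4/5})$ in either case. By (4), $\omega_1$ and $\omega_2$ are $\tilde O(T^{3/5})$. Lemma 6(b) now gives $\Gamma=\tilde O(T^{3/5})$.

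For the regret, take $\mu=(1/2,1/2)$ and $\nu=(1/2,\,1/2-T^{-1/3})$. Then $\ell_\mu(y)=2y_2$ and $\ell_\nu(y)\ge(\lfloor T^{2/3}/2\rfloor-y_2)_+$. Lemma 5, with $m$ and $r$ of order $T^{2/3}$, gives $\mathcal R^*=\Omega(T^{2/3})$. □
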